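# A Sharp Normality Threshold for Surrogate Policy Estimators: Application to Optimal Change Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bazzaoui, Jonckheere, Le Merrer and Trédan audit a black-box recommender by fitting a ridge-penalized soft-top-$m$ surrogate to $N$ trajectories. For a fixed penalty $\lambda$, they prove $\sqrt N$-normality around a target that depends on $\lambda$ and on the item distribution. We develop the limit theory for vanishing penalties. For a linear index recommender with regular near ties, the estimator is asymptotically normal if and only if $N^3\lambda\to\infty$. Under a further smoothness condition, and for $N^{-3}\ll\lambda\ll N^{-1}$, its direction is normal around the recommender's true weights, with an explicit covariance and an error of order arbitrarily close to $1/N$. At and below the threshold, the error has order $1/N$ and the limits are Poisson functionals. These results give a $\chi^2$ change test that attains the optimal detection boundary $1/N$ and keeps its level when the item distribution changes.

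**Keywords.** Auditing, recommender systems, surrogate models, asymptotic normality, Poisson limits.

## 1 Introduction

An external auditor sees which items a recommender selects, but not the rule behind the selection. Bazzaoui et al. [1] propose to fit a smooth surrogate policy to these observations and to test hypotheses on its parameter. Their main result [1, Theorem 4] is that, for a fixed ridge penalty $\lambda>0$,

$$\sqrt N(\hat\theta_N-\theta^*_\lambda)\xrightarrow{d}\mathcal N(0,H^{-1}\Sigma H^{-1}).$$

A fixed penalty has two costs. First, $\theta^*_\lambda$ need not point along the recommender's weights, and it can move when only the items change. Second, the resolution is $N^{-1/2}$, although deterministic decisions are more informative than that. Both costs suggest letting $\lambda$ vanish. For a linear index recommender, however, the target then escapes to infinity and the Hessian degenerates, so the classical argument no longer applies.

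We handle this degeneracy by showing that the fit is governed by near ties between a recommended and a rejected item. About $N\lambda^{1/3}$ trajectories contain a tie close enough to matter. The contributions are the following.

- We show that the normality theorem of [1] extends to a vanishing penalty exactly when $N^3\lambda\to\infty$ (Theorem 1). The items may evolve in response to past recommendations.
- We obtain a normal limit around the true weights, with error of order $N^{-1/2}\lambda^{1/6}$ (Theorem 2). We also identify the non-Gaussian limits for smaller penalties (Theorem 3).
- We prove that the Wald test of [1] is valid above the threshold, and that its false alarm probability tends to one below it (Theorem 4). A directional version tolerates changes in the item distribution and attains the optimal detection boundary (Theorem 5).

## 2 Previous Work

The model and the estimator are those of [1], which builds on the soft-top-$m$ operator [18] and its use in inverse reinforcement learning [9]. The fixed-penalty theorem belongs to classical M-estimation [14].

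With two items and one step, the problem is logistic regression with noiseless labels. The closest work there is by Kuchelmeister and van de Geer [12]. For Gaussian features and small or zero noise, they bound the directional error of norm-constrained logistic regression by $O(d\log N/N)$. Two ideas used below appear in their analysis: length and direction need different scalings, and the risk has order $1/|\theta|$. For logistic noise, sharp rates are given in [2, 3]. Rates of order $1/N$ are known for noiseless halfspaces [13], deterministic preferences [10] and noiseless inverse optimization [6]. We therefore make no claim to the $1/N$ estimation rate itself. These results are error bounds, and they give neither limit laws at the fast rates nor a threshold for normality. To our knowledge, both are new even for two items and one step.

Our three regimes parallel the intermediate, extreme and linear-programming regimes of quantile regression [4, 11]. From that literature we borrow the combination of Poisson limits with convexity arguments [5, 7]. For a fixed separable sample, ridge logistic regression approaches the maximum-margin direction as $\lambda\to0$ [16]. Theorem 3(ii) adapts that comparison to a growing sample. Removing bias by a small penalty is analogous to undersmoothing in [8].

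## 3 Problem Formulation

### 3.1 Black-Box Interaction Model

Fix integers $1\le m<n$, $d\ge2$ and $T\ge1$. At step $t\le T$, item $i\le n$ has features $\phi_{t,i}\in\mathbb R^d$. The action $A_t\in\{0,1\}^n$ selects $m$ items. The *environment* consists of the law of the initial features and the conditional law of the next features given past features and actions. The auditor observes $N$ i.i.d. trajectories.

A *contrast* is a vector $D=\phi_{t,i}-\phi_{t,j}$ with $A_{t,i}=1$ and $A_{t,j}=0$. A trajectory has $Tm(n-m)$ contrasts, counted with multiplicity. Set $K=\max(1,\max_D|D|)$, where $|\cdot|$ is the Euclidean norm.

Except in Proposition 2, the recommender is a *linear index policy*: it selects the $m$ largest values of $u\cdot\phi_{t,i}$ for an unknown unit vector $u$. This is the type of recommender simulated in [1].

### 3.2 Surrogate Policy Model

Let $\sigma(x)=1/(1+e^{-x})$. By the optimality conditions of entropic transport, the soft-top-$m$ surrogate of [1] gives item $i$ the probability

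$$p_i=\sigma(2\theta\cdot\phi_i/\varepsilon-\tau),\qquad\text{with }\tau\text{ such that }\textstyle\sum_ip_i=m.$$

We take $\varepsilon=2$, which only rescales $\theta$ and $\lambda$ by constants. The loss of one step is

$$\ell(\theta)=-\sum_{A_i=1}\log p_i-\sum_{A_i=0}\log(1-p_i).$$

The loss $l(\theta)$ of a trajectory is the sum over its steps.

### 3.3 Near Ties

Let $G\le G'$ be the two smallest values of $u\cdot D$ among the contrasts of a trajectory, with $G'=\infty$ if there is only one contrast. Let $Z$ be the projection on $u^\perp$ of a contrast attaining $G$. We use three conditions.

**(A1)** $\mathbb E[K^3\mathbf 1\{G\le\delta K\}]\le C\delta$ for all $\delta>0$.

**(A2)** As $\delta\to0$, $\mathbb P(G'\le\delta)=o(\delta)$, and $\delta^{-1}\mathbb P(G\le\delta,Z\in\cdot)$ converges weakly to a finite measure $\mu$ on $u^\perp$. This measure gives zero mass to proper linear subspaces of $u^\perp$, and positive mass to $\{z:v\cdot z<0\}$ for every nonzero $v\in u^\perp$.

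**(A3)** $|\mathbb E[Z\mathbf 1\{G\le\delta\}]|+\mathbb E[K\mathbf 1\{G'\le\delta\}]\le C\delta^2$ for all $\delta>0$.

Condition (A3) is used only to center the normal limit at $u$. We write $|\mu|$ for the mass of $\mu$, and $Q=\int zz^\top\mu(dz)$, which is an invertible operator on $u^\perp$.

To cover local alternatives, the law may depend on $N$, with $u=u_N$ convergent. In that case $C$ must be uniform in $N$, and (A2) must hold along every sequence $\delta_N\to0$ with the same $\mu$.

The conditions hold in dynamic environments with feedback. In the next statement, the first feature can be read as popularity, and the others may be static.

**Proposition 1.** *Suppose that the features are bounded, that the first coordinate of $u$ is nonzero, and that:*

1. *given any past and any current values of the other features, the current first features of the $n$ items are independent, with densities of uniformly bounded total variation on $\mathbb R$;*
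2. *the items are i.i.d. at $t=1$;*
3. *at each step, the difference between the last $d-1$ features of any two items has a Lebesgue density.*

*Then (A1)–(A3) hold. They also hold for any sequence $u_N\to u$ in this environment.*

## 4 Surrogate Policy Estimator

### 4.1 Maximum Likelihood Estimator

Let $l_k$ be the loss of trajectory $k$. For a deterministic $\lambda=\lambda_N>0$, define

$$L^\lambda(\theta)=\mathbb E\,l(\theta)+\lambda|\theta|^2,\qquad \hat L^\lambda_N(\theta)=\frac1N\sum_{k=1}^Nl_k(\theta)+\lambda|\theta|^2,$$

with minimizers $\theta^*_\lambda$ and $\hat\theta_N$. Put

$$H=\nabla^2L^\lambda(\theta^*_\lambda),\qquad\Sigma=\operatorname{Var}\nabla l(\theta_\lambda^*),\qquad V_\lambda=H^{-1}\Sigma H^{-1}.$$

Let $\hat V=\hat H^{-1}\hat\Sigma\hat H^{-1}$ be the empirical version, evaluated at $\hat\theta_N$. The estimated direction is $\hat u=\hat\theta_N/|\hat\theta_N|$.

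We first record the cases that the classical argument settles.

**Proposition 2.** *Consider any policy, with a fixed trajectory law satisfying $\mathbb EK^2<\infty$, and let $\lambda_N\to\lambda_\infty<\infty$. Suppose that $\lambda_\infty>0$, or that $\mathbb P(\min_D\theta\cdot D<0)>0$ for every $\theta\ne0$. Then $\sqrt N(\hat\theta_N-\theta^*_{\lambda_N})\xrightarrow d\mathcal N(0,V_{\lambda_\infty})$.*

If both alternatives fail, then $\lambda_N\to0$ and some $\theta\neq0$ satisfies $\theta\cdot D\ge0$ for all contrasts almost surely. Up to tie-breaking, the recommender is then a linear index policy. The rest of the paper treats this case.

### 4.2 Asymptotic Normality

Write $\theta=Rau+v$, with $v\in u^\perp$ and $R=\lambda^{-1/3}$. A near tie with contrast $D$ contributes approximately $\rho(\theta\cdot D)$ to the loss, where

$$\rho(y)=2\log(1+e^{-y/2}).$$

We prove in the appendix that, for $a>0$,

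$$R\,L^\lambda(Rau+v)\longrightarrow M(a,v)=\int_0^\infty\!\!\int\rho(ag+v\cdot z)\,\mu(dz)\,dg+a^2. \tag{1}$$

The integral comes from gaps of order $1/R$, so the effective sample size is $N/R=(N^3\lambda)^{1/3}$.

**Theorem 1.** *Assume (A1), (A2) and $\lambda_N\to0$.*

*(i) If $N^3\lambda_N\to\infty$, then*

$$\sqrt N\,V_{\lambda_N}^{-1/2}(\hat\theta_N-\theta^*_{\lambda_N})\xrightarrow d\mathcal N(0,I_d),\qquad V_{\lambda_N}^{-1/2}\hat VV_{\lambda_N}^{-1/2}\xrightarrow pI_d.$$

*(ii) Otherwise, there are no deterministic vectors $b_N$ and invertible matrices $B_N$ such that $B_N(\hat\theta_N-b_N)\xrightarrow d\mathcal N(0,I_d)$.*

For small penalties in the normal range, the recommender's own weights can replace the penalized target.

**Theorem 2.** *Assume (A1)–(A3), $N^3\lambda_N\to\infty$ and $N\lambda_N\to0$. Then $\lambda_N^{1/3}|\hat\theta_N|\xrightarrow pa_0=(\pi^2|\mu|/6)^{1/3}$, and*

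$$\sqrt{N|\hat\theta_N|}\,(\hat u-u)\xrightarrow d\mathcal N\big(0,(8\log2-4)\,Q^{-1}\big),$$

*where the limit is supported on $u^\perp$.*

For $\lambda_N=N^{-b}$ with $1<b<3$, the error has order $N^{-(3+b)/6}$. Every exponent strictly between $2/3$ and $1$ is thus attained with a centered normal limit. Section 6 shows that the condition $N\lambda_N\to0$ cannot be weakened.

### 4.3 Poisson Limits

Let $(g_j,z_j)_{j\ge1}$ be a Poisson process on $(0,\infty)\times u^\perp$ with intensity $\nu=dg\otimes\mu$.

**Theorem 3.** *Assume (A1) and (A2).*

*(i) If $N^3\lambda_N\to\kappa\in(0,\infty)$, then*

$$\big(|\hat\theta_N|/N,\ N(\hat u-u)\big)\xrightarrow d(a_\kappa,\ v_\kappa/a_\kappa),$$

*where $(a_\kappa,v_\kappa)$ is the almost surely unique minimizer, over $a>0$ and $v\in u^\perp$, of*

$$\mathcal M_\kappa(a,v)=\sum_j\rho(ag_j+v\cdot z_j)+\kappa a^2.$$

*(ii) If $N^3\lambda_N\to0$, at any speed, and $\Lambda=-\log(N^3\lambda_N)$, then*

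$$\big(|\hat\theta_N|/(N\Lambda),\ N(\hat u-u)\big)\xrightarrow d(2/\gamma,\ h_0).$$

*Here $h_0$ is the almost surely unique maximizer on $u^\perp$ of $\Gamma(h)=\min_j(g_j+h\cdot z_j)$. The variable $\gamma=\Gamma(h_0)$ is positive and has no atoms.*

## 5 Change Detection Problem

Consider two independent episodes $e\in\{1,2\}$ with weights $u_e$. Each has $N$ trajectories, and both are fitted with the penalty $\lambda_N$. A subscript $e$ marks the quantities of episode $e$.

### 5.1 Wald Test

The statistic of [1] is

$$W=N(\hat\theta_2-\hat\theta_1)^\top(\hat V_1+\hat V_2)^{-1}(\hat\theta_2-\hat\theta_1),$$

which we set to $\infty$ if the matrix is singular.

**Theorem 4.** *Suppose that the episodes have the same law, satisfying (A1) and (A2), and that $\lambda_N\to0$. If $N^3\lambda_N\to\infty$, then $W\xrightarrow d\chi^2_d$. If $N^3\lambda_N\to0$, then $W\xrightarrow p\infty$.*

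### 5.2 Directional Wald Test

By Theorem 2, the length of $\hat\theta_e$ measures the frequency of near ties, which depends on the environment. We therefore compare only directions. With $\hat P_e=I_d-\hat u_e\hat u_e^\top$, set

$$\hat C_e=\frac{\hat P_e\hat V_e\hat P_e}{N|\hat\theta_e|^2}+\frac{\hat u_e\hat u_e^\top}{N|\hat\theta_e|},\qquad W^\circ=(\hat u_2-\hat u_1)^\top(\hat C_1+\hat C_2)^{-1}(\hat u_2-\hat u_1).$$

The rank-one term serves only to make the matrix invertible.

**Theorem 5.** *Suppose that each episode satisfies (A1)–(A3), possibly in different environments. Let $N^3\lambda_N\to\infty$ and $N\lambda_N\to0$, and put $\eta_N=N^{-1/2}\lambda_N^{1/6}$.*

*(i) If $(u_2-u_1)/\eta_N\to h$, then $W^\circ$ converges in law to a $\chi^2_{d-1}$ variable with noncentrality $h^\top\Omega^{-1}h$, where*

$$\Omega=(8\log2-4)\sum_{e=1}^2(a_{0,e}Q_e)^{-1}.$$

*In particular, rejecting above the $(1-\alpha)$-quantile of $\chi^2_{d-1}$ has asymptotic level $\alpha$ under $u_1=u_2$.*

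*(ii) If $|u_2-u_1|/\eta_N\to\infty$, then $W^\circ\xrightarrow p\infty$.*

*(iii) In a common environment, every test of the pair $(u_1,u_1)$ against $(u_1,u_2)$ has error probabilities summing to at least $(1-C|u_2-u_1|)_+^N$. Here $C$ is the constant of (A1) for $u_1$.*

The optimal detection boundary is therefore $1/N$, and $W^\circ$ attains it. Given a separation $\delta_N$ with $N\delta_N\to\infty$, take

$$\lambda_N=N^{-3}\min(N\delta_N,\log N)^3.$$

Then $\delta_N/\eta_N\to\infty$, so changes of size at least $\delta_N$ are detected with probability tending to one. By (iii), no test has nontrivial asymptotic power against changes of size $o(1/N)$.

## 6 Analytical Study

Take $n=2$ and $m=T=1$. Then $l(\theta)=\rho(\theta\cdot D)$ and $G'=\infty$.

**Gaussian features.** Let $\phi_1-\phi_2\sim\mathcal N(0,I_d)$. Then $G$ is half-normal and independent of $Z\sim\mathcal N(0,I_{d-1})$. For $\delta\le1/2$, the event $G\le\delta K$ forces $K\le2(1+|Z|)$ and $G\le2\delta(1+|Z|)$, which gives (A1). Conditions (A2) and (A3) hold with $\mu=\sqrt{2/\pi}\,\mathcal N(0,I_{d-1})$. The covariance in Theorem 2 is $(8\log2-4)\sqrt{\pi/2}\,I_{d-1}$.

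**Tilted features.** Let $d=2$ and $u=(1,0)$, and let $\phi_1-\phi_2$ have density $(1+\beta xy)/4$ on $[-1,1]^2$, with $|\beta|\le1$. Then $G$ is uniform on $[0,1]$ and $\mathbb E[Z\mid G]=\beta G/3$. Conditions (A1)–(A3) hold with $|\mu|=1$ and $Q=1/3$. If $N\lambda_N\to c\in(0,\infty)$, the second coordinate of $\sqrt{N|\hat\theta_N|}(\hat u-u)$ converges to

$$\mathcal N\big(4\pi\beta\sqrt{c/6},\ 3(8\log2-4)\big), \tag{2}$$

as shown in the appendix. The upper limit on $\lambda_N$ in Theorem 2 is therefore sharp.

At a fixed penalty, the transverse derivative of $L^\lambda$ at $au$ is $\beta\,\mathbb E[G\rho'(aG)]/3$, which is nonzero for $\beta\neq0$. The environments $\beta=1$ and $\beta=-1$ thus have distinct, mirror-image targets. Between them, the fixed-penalty test rejects with probability tending to one, although the policy is unchanged. The test of Theorem 5 keeps its level.

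## 7 Discussion

**Limitations of the modeling.** Theorems 1–5 concern a deterministic linear index on observed features. Their near-tie conditions are stronger than the second-moment assumption that suffices for a fixed penalty. Fixed policies that no linear index reproduces fall under Proposition 2. We do not treat departures from linearity that shrink with $N$.

**Finite samples.** The results are asymptotic, with $n$, $m$, $d$ and $T$ fixed. Lowering $\lambda$ improves the resolution, but it also lowers the effective sample size $N\lambda^{1/3}$ on which the normal approximation rests.

## 8 Conclusion

For linear index recommenders with regular near ties, the normality theorem of [1] extends to vanishing penalties precisely when $\lambda\gg N^{-3}$. Smaller penalties give Poisson limits. Just above the threshold, the same estimator supports normal inference on the true weights and change detection at the optimal scale. A theory uniform in the catalog size and the feature dimension remains open.

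## A Proofs

The constants $c,C>0$ do not depend on $N$ and may change between lines. The estimator is rotation equivariant. If $u_N$ varies, we may therefore apply rotations tending to the identity and assume that it is constant.

### A.1 Preliminary Lemmas

Consider one step. Put $\varsigma_i=2A_i-1$, $r_i=|A_i-p_i|$ and $q_i=r_i(1-r_i)$. The constraint $\sum_ip_i=m$ is the first-order condition in

$$\ell(\theta)=\min_\tau\sum_i\log\big(1+e^{-\varsigma_i(\theta\cdot\phi_i-\tau)}\big). \tag{3}$$

Hence $\ell$ is convex and invariant under a common translation of the features. It is smooth by the implicit function theorem, and

$$\ell=-\sum_i\log(1-r_i),\qquad\nabla\ell=-\sum_i\varsigma_ir_i\phi_i,\qquad x^\top\nabla^2\ell\,x=\min_{b\in\mathbb R}\sum_iq_i(x\cdot\phi_i-b)^2. \tag{4}$$

The constraint also reads $\sum_{A_i=1}r_i=\sum_{A_j=0}r_j=:S$. For a contrast $D=\phi_i-\phi_j$, set $\omega_D=r_ir_j/S$. Note that $\sum_D\omega_D=S$.

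**Lemma 1.** *With $D$ and $D'$ ranging over the contrasts of the step:*

1. $\rho(\min_D\theta\cdot D)\le\ell\le\frac n2\rho(\min_D\theta\cdot D)$;
2. $-\nabla\ell=\sum_D\omega_DD$ *and* $0\preceq\nabla^2\ell\preceq\sum_D\omega_DDD^\top$;
3. $0<\omega_D\le\min(1,e^{-\theta\cdot D/2})$;
4. *for $D=\phi_i-\phi_j$, the numbers $r_i$, $r_j$ and $-\rho'(\theta\cdot D)$ lie in $[\omega_D,\ \omega_D+\sum_{D'\ne D}\omega_{D'}]$.*

*Proof.* For the lower bound in 1, keep the two terms of a minimizing pair in (3) and use convexity. For the upper bound, take $\tau$ halfway between the scores of that pair.

The gradient formula follows by summing $\omega_D$ over each index. For the Hessian, draw independently a recommended item $I$ and a rejected item $I'$, with probabilities $r_i/S$. Let $y_i=x\cdot\phi_i$, choose $b=\mathbb Ey_{I'}$ in (4), and use $q_i\le r_i$. This gives

$$x^\top\nabla^2\ell\,x\le S\,\mathbb E(y_I-y_{I'})^2=\sum_D\omega_D(x\cdot D)^2.$$

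Next, $r_i=\sigma(\tau-\theta\cdot\phi_i)$ and $r_j=\sigma(\theta\cdot\phi_j-\tau)$, and both are at most $S$. Thus $\omega_D\le\min(r_i,r_j)\le\sqrt{r_ir_j}\le e^{-\theta\cdot D/2}$, which proves 3. Finally, $-\rho'(\theta\cdot D)=\sigma(-\theta\cdot D/2)$ lies between $r_i$ and $r_j$, and both belong to $[\omega_D,S]$. □

The first-order condition for the estimator now reads

$$2N\lambda\hat\theta_N=\sum_D\omega_DD, \tag{5}$$

where the sum runs over the whole sample. Under (A1) we have $G>0$ almost surely, so $u\cdot\hat\theta_N>0$.

Identify $\xi=au+v$ with $(a,v)\in\mathbb R\times u^\perp$. Given $R=R_N\to\infty$, put

$$P=I_d-uu^\top,\qquad J=Ruu^\top+P,\qquad f(\xi)=l(J\xi),\qquad w=(RG,Z).$$

Thus $f$ is the loss computed from the features $J\phi_{t,i}$. Call a sequence of trajectories, indexed by a subsequence of $N$, *isolating* if $K$ and $RG$ stay bounded while $RG'\to\infty$.

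**Lemma 2.** *Uniformly for $\xi$ in a compact subset of $\{a>0\}$,*

$$f+|\nabla f|\le CKe^{-cRG/K},\qquad\|\nabla^2f\|\le CK^2e^{-cRG/K}.$$

*Along an isolating sequence, $f(\xi)-\rho(\xi\cdot w)$ and its first two derivatives tend to zero uniformly on that set.*

*Proof.* Let $D$ be a contrast and $y=Ru\cdot D\ge RG$. We have $|JD|\le y+K$ and $\xi\cdot JD\ge c_0y-C_0K$ for some constants $c_0,C_0>0$. If $y\le2C_0K/c_0$, then $|JD|\le CK$ and $y/K$ is bounded. Otherwise $|JD|\le Cy$ and $\xi\cdot JD\ge c_0y/2$. In both cases, for $b=0,1,2$,

$$|JD|^b\min(1,e^{-\xi\cdot JD/2})\le CK^be^{-cy/K},\qquad\rho(\xi\cdot JD)\le CKe^{-cy/K}. \tag{6}$$

Lemma 1 gives the stated bounds.

Now take an isolating sequence, and let $(i,j)$ be the pair attaining $G$. By (6), every other contrast satisfies $(1+|JD|^2)\omega_D\to0$, and the other steps contribute $o(1)$ to $f$ and its two derivatives.

At the remaining step, Lemma 1(4) gives $r_i,r_j=r+o(1)$, where $r=\sigma(-\xi\cdot w/2)$ stays away from $0$ and $1$. Translate the features so that $J\phi_i=w/2=-J\phi_j$. Any other item $k$ forms a contrast $D$ with $i$ or with $j$, and $r_k\le S\omega_D/\min(r_i,r_j)\le C\omega_D$. Hence $r_k(1+|J\phi_k|^2)\to0$. By (4), up to $o(1)$ the loss, gradient and Hessian equal

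$$-2\log(1-r),\qquad-rw,\qquad\tfrac12r(1-r)ww^\top.$$

These are $\rho(\xi\cdot w)$ and its derivatives. □

**Lemma 3.** *Assume (A1) and (A2). Then, for every $c>0$,*

$$R\,\mathbb E[K^3e^{-cRG/K}]\le C/c. \tag{7}$$

*Let $F_N$ be functions of a trajectory with $|F_N|\le CK^2e^{-cRG/K}$. Let $F$ be $\nu$-almost everywhere continuous, with $|F(g,z)|\le Ck^2e^{-cg/k}$ for $k=\max(1,|z|)$. If $F_N-F(w)\to0$ along every isolating sequence, then $F$ is $\nu$-integrable and*

$$R\,\mathbb EF_N\to\int F\,d\nu.$$

*Proof.* The expectation in (7) equals $\int_0^\infty e^{-y}\,\mathbb E[K^3\mathbf 1\{G/K\le y/(cR)\}]\,dy$, so (A1) gives (7).

Let $E_L=\{K\le L,\ RG\le L^2\}$. Outside $E_L$, either $K>L$ or $RG/K>L$, so

$$K^2e^{-cRG/K}\le(L^{-1}+e^{-cL/2})\,K^3e^{-cRG/(2K)}.$$

Since $|Z|\le K$, the variable $F(w)$ obeys the same bound as $F_N$. By (7), the contributions of $E_L^c$ to $R\,\mathbb E|F_N|$ and $R\,\mathbb E|F(w)|$ vanish as $L\to\infty$, uniformly in $N$.

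On $E_L$ both variables are bounded, and $R\,\mathbb P(E_L)\le CL^2$. By (A2) there is a sequence $L_N\to\infty$ with $R\,\mathbb P(RG'\le L_N)\to0$. On $E_L\cap\{RG'>L_N\}$, the difference $F_N-F(w)$ tends to zero uniformly, since otherwise some isolating sequence would violate the hypothesis. Hence $R\,\mathbb E|F_N-F(w)|\to0$.

Finally, (A2) gives $R\,\mathbb E[\psi(Z)\mathbf 1\{RG\le x\}]\to x\int\psi\,d\mu$ for all $x>0$ and all bounded continuous $\psi$. So $R\,\mathbb P(w\in\cdot)$ converges weakly to $\nu$ on each strip $[0,x]\times u^\perp$. The portmanteau theorem and (7) show that $F$ is integrable. Now truncate $F$ to $\{g\le L^2,|z|\le L\}$, with $L$ such that the boundary is $\nu$-null. Weak convergence and the tail bound above give $R\,\mathbb EF(w)\to\int F\,d\nu$. □

The computation in (6) uses only $K\geq1$ and $|PD|\le K$. It therefore also gives the required bound on $F$ for $\rho(\xi\cdot w)$, its first two $\xi$-derivatives, and the outer square of its gradient.

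The next lemma is the standard convexity argument of [5, 7].

**Lemma 4.** *Let $\Psi_N$ be random convex functions on a Euclidean space. Suppose that, on an open convex set $O$, their finite-dimensional laws converge to those of a finite convex function $\Psi$ with an almost surely unique minimizer $x\in O$. Then $\Psi_N$ attains its infimum with probability tending to one. If $\Psi_N(x_N)\le\inf\Psi_N+o_P(1)$, then $(x_N,\inf\Psi_N)\xrightarrow d(x,\Psi(x))$.*

*Proof.* By Skorokhod representation, take the convergence to be almost sure on a countable dense subset of $O$, jointly with the $o_P(1)$ term. For convex functions, such convergence is uniform on compact subsets [15, Theorem 10.8]. On a small sphere around $x$, $\Psi$ exceeds $\Psi(x)$ by at least some $2\delta>0$. Eventually $\Psi_N\ge\Psi_N(x)+\delta$ on that sphere, and by convexity also outside it. Let the radius tend to zero. □

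**Lemma 5.** *Suppose that (A1) holds for $u$. In a common environment, trajectories under $u$ and $u'$ can be coupled to coincide with probability at least $1-C|u-u'|$.*

*Proof.* Use the same features until the actions first differ. If the trajectory under $u$ has $G>|u-u'|K$, then $u'\cdot D>0$ for all its contrasts, so the actions never differ. Apply (A1). □

### A.2 Proofs of the Main Statements

**Proof of Proposition 1.** Let $e$ be the multiple of the first basis vector with $u\cdot e=1$. At step $t$, write $\phi_i=x_ie+y_i$ with $x_i=u\cdot\phi_i$. Then $y_i\in u^\perp$ is an invertible linear function of the last $d-1$ features. Condition on the past and on all the $y_i$. The scores $x_i$ are then independent, with densities $f_i$ whose total variation, and hence supremum, is at most $C$.

Consider the event that $i$ is the lowest recommended item and $j$ is the highest rejected one. On this event, the gap $x_i-x_j$ has sub-density

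$$c_{ij}(g)=\int f_i(x+g)f_j(x)\,b_{ij}(x,g)\,dx,\qquad g\ge0.$$

Here $b_{ij}(x,g)$ is the probability that $m-1$ of the other scores exceed $x+g$ and the rest lie below $x$. We have $|b_{ij}(x,g)-b_{ij}(x,0)|\le Cg$ and $\int|f_i(x+g)-f_i(x)|\,dx\le Cg$. Thus $c_{ij}(g)=c_{ij}(0)+O(g)$, and $c_{ij}(0)=c_{ji}(0)\le C$. The projected contrast is $y_i-y_j+O(g)$.

Two distinct pairs both have scores within $\delta$ with probability $O(\delta^2)$. At a common step, this holds because the second pair contains an item outside the first. At different steps, it follows by conditioning at the later one. So $\mathbb P(G'\le\delta)=O(\delta^2)$, and for bounded Lipschitz $\psi$,

$$\mathbb E[\psi(Z)\mathbf 1\{G\le\delta\}]=\delta\int\psi\,d\mu+O(\delta^2),\qquad\int\psi\,d\mu:=\sum_t\sum_{i\ne j}\mathbb E\big[c_{t,ij}(0)\,\psi(y_{t,i}-y_{t,j})\big].$$

The measure $\mu$ is symmetric and $K$ is bounded. This proves (A1), (A3) and the limits in (A2).

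By condition 3, $\mu$ is absolutely continuous on $u^\perp$. Let $f_0$ and $F_0$ be the density and distribution function of an initial score. Condition 2 gives

$$\mathbb E\,c_{1,12}(0)=\binom{n-2}{m-1}\int f_0^2\,(1-F_0)^{m-1}F_0^{\,n-m-1}>0.$$

So $\mu\ne0$, and symmetry completes (A2).

For $u_N\to u$, all these bounds are uniform. For fixed conditioning features, the $f_i$ remain bounded and vary continuously in $L^1$ with $u$. Hence $c_{ij}(0)$ and $y_i$ are bounded and continuous in $u$. By Lemma 5, the trajectory laws converge in total variation. The corresponding measures $\mu$ therefore converge weakly. □

**Proof of Proposition 2.** If $\lambda_\infty>0$, then $L^{\lambda_\infty}$ is strongly convex. Otherwise, Lemma 1 gives $\mathbb E\,l(\theta)\ge\mathbb E(\min_D\theta\cdot D)_-\ge c|\theta|$, by continuity on the unit sphere. Moreover, by (4), $x^\top\nabla^2l\,x=0$ forces $x\cdot D=0$ for all contrasts. In both cases, $L^{\lambda_\infty}$ has a unique minimizer with positive definite Hessian $H$. By Lemma 4, $\theta^*_{\lambda_N}$ converges to it.

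Lemma 1 also gives $|\nabla l|^2+\|\nabla^2l\|\le CK^2$. Taylor's formula, dominated convergence and the law of large numbers yield, for fixed $x$,

$$N\big[\hat L_N^{\lambda}(\theta^*_\lambda+x/\sqrt N)-\hat L_N^{\lambda}(\theta^*_\lambda)\big]=x\cdot U_N+\tfrac12x^\top Hx+o_P(1).$$

Here $U_N=\sqrt N\nabla\hat L_N^\lambda(\theta^*_\lambda)\xrightarrow d\mathcal N(0,\Sigma)$ by Lindeberg's theorem, with $\Sigma$ taken at $\lambda_\infty$. Apply Lemma 4. □

**Proof of Theorem 1(i).** Take $R=\lambda^{-1/3}$ and $s=N/R\to\infty$. Define

$$\hat M_N(\xi)=R\hat L^\lambda_N(J\xi)=\frac1s\sum_kf_k(\xi)+a^2+R^{-2}|v|^2,\qquad M_N=\mathbb E\hat M_N.$$

Their minimizers are $\hat\xi=(\hat a,\hat v)=J^{-1}\hat\theta_N$ and $\xi^*=(a^*,v^*)=J^{-1}\theta^*_\lambda$.

*Population limit.* Lemmas 2 and 3 give (1). Put $\rho_1(y)=\int_y^\infty\rho$. Then

$$M(a,v)=a^{-1}B(v)+a^2,\qquad B(v)=\int\rho_1(v\cdot z)\,\mu(dz).$$

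The function $\rho_1$ is positive and strictly convex, and it tends to $\infty$ at $-\infty$. By (A2), $B$ is strictly convex and tends to $\infty$ along every ray, so it has a unique minimizer $v_0$. Thus $M$ has the unique minimizer $\xi_0=(a_0,v_0)$, with $a_0^3=B(v_0)/2$. Lemma 4 gives $\xi^*\to\xi_0$.

*Curvature and covariance.* Define

$$H_0=\int\rho''(\xi_0\cdot w)\,ww^\top\nu(dw)+2uu^\top,\qquad\Sigma_0=\int\rho'(\xi_0\cdot w)^2\,ww^\top\nu(dw).$$

Both are positive definite, because $\nu$ is not carried by a hyperplane.

Let $X(\xi)$ be an entry of $\nabla^2f$ or of $\nabla f\nabla f^\top$, and let $\epsilon_N\to0$. Lemma 3 gives the limit of $R\,\mathbb EX(\xi_0)$. Applied with $F=0$, it also gives

$$R\,\mathbb E\sup_{|\xi-\xi_0|\le\epsilon_N}|X(\xi)-X(\xi_0)|\to0.$$

For independent centered variables, $\mathbb E|\sum_kY_k|^{3/2}\le2\sum_k\mathbb E|Y_k|^{3/2}$ [17]. Together with (7), this yields

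$$\mathbb E\Big|\frac1s\sum_k\big(X_k(\xi_0)-\mathbb EX(\xi_0)\big)\Big|^{3/2}\le Cs^{-1/2}\to0.$$

Consequently, uniformly on $|\xi-\xi_0|\le\epsilon_N$,

$$\nabla^2M_N\to H_0,\qquad\nabla^2\hat M_N\xrightarrow pH_0,\qquad R\,\mathbb E\nabla f\nabla f^\top\to\Sigma_0,\qquad\frac1s\sum_k\nabla f_k\nabla f_k^\top\xrightarrow p\Sigma_0. \tag{8}$$

*Normal limit.* Since $\nabla M_N(\xi^*)=0$,

$$U_N:=\sqrt s\,\nabla\hat M_N(\xi^*)=s^{-1/2}\sum_k\big(\nabla f_k(\xi^*)-\mathbb E\nabla f(\xi^*)\big).$$

By (7), $|\mathbb E\nabla f(\xi^*)|=O(1/R)$, so the covariance of $U_N$ tends to $\Sigma_0$. Again by (7), the third absolute moments of its summands add up to $O(s^{-1/2})$. Lyapunov's theorem gives $U_N\xrightarrow d\mathcal N(0,\Sigma_0)$. By (8), for fixed $x$,

$$s\big[\hat M_N(\xi^*+x/\sqrt s)-\hat M_N(\xi^*)\big]=x\cdot U_N+\tfrac12x^\top H_0x+o_P(1).$$

Lemma 4 now gives

$$\sqrt s\,(\hat\xi-\xi^*)\xrightarrow d\mathcal N(0,V_0),\qquad V_0=H_0^{-1}\Sigma_0H_0^{-1}. \tag{9}$$

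*Original coordinates.* We have shown that $RJHJ\to H_0$ and $RJ\Sigma J\to\Sigma_0$. The same limits hold in probability for $\hat H$ and $\hat\Sigma$. Indeed, (8) applies at $\hat\xi\xrightarrow p\xi_0$, and the sample mean of $\nabla f_k(\hat\xi)$ is $O_P(1/R)$ by the first-order condition. Hence

$$V_\lambda=RJ(V_0+o(1))J,\qquad\hat V=RJ(V_0+o_P(1))J. \tag{10}$$

The matrices $O_N=\sqrt R\,V_\lambda^{-1/2}J$ are therefore bounded and satisfy $O_NV_0O_N^\top\to I_d$. Since $\sqrt NV_\lambda^{-1/2}(\hat\theta_N-\theta^*_\lambda)=O_N\sqrt s(\hat\xi-\xi^*)$, both claims follow from (9) and (10). □

Part (ii) is proved after Theorem 3.

**Proof of Theorem 2.** By (A1), $|z|$ is uniformly integrable under the measures in (A2). So (A3) implies $\int z\,d\mu=0$, which gives $\nabla B(0)=0$ and $v_0=0$. Direct integration gives

$$\int_0^\infty\rho=\frac{\pi^2}3,\qquad\int_0^\infty\rho''=\frac12,\qquad\int_0^\infty(\rho')^2=2\log2-1.$$

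Thus $a_0^3=\pi^2|\mu|/6$. The matrices $H_0$ and $\Sigma_0$ are block diagonal, with blocks $Q/(2a_0)$ and $(2\log2-1)Q/a_0$ on $u^\perp$. The corresponding block of $V_0$ is $a_0(8\log2-4)Q^{-1}$.

It remains to bound the bias $v^*$. Parts 2–4 of Lemma 1 give

$$|\nabla_vf(a^*,0)-\rho'(a^*RG)Z|\le CKe^{-a^*RG'/2}.$$

By (A3), the right side has expectation $O(R^{-2})$. Again by (A3),

$$\mathbb E[\rho'(a^*RG)Z]=-\int_0^\infty\rho''(y)\,\mathbb E\big[Z\mathbf 1\{G\le y/(a^*R)\}\big]\,dy=O(R^{-2}).$$

So $\nabla_vM_N(a^*,0)=O(1/R)$. Integrating the Hessian from $(a^*,0)$ to $\xi^*$ and using (8),

$$0=\nabla_vM_N(a^*,0)+\big(Q/(2a_0)+o(1)\big)v^*. \tag{11}$$

Hence $v^*=O(1/R)$ and $\sqrt s\,v^*=O(\sqrt{N\lambda})\to0$.

Finally, $|\hat\theta_N|/R\xrightarrow pa_0$ and $\hat u-u=\hat v/(R\hat a)+O_P(|\hat v|^2/R^2)$. Therefore

$$\sqrt{N|\hat\theta_N|}\,(\hat u-u)=\sqrt{s/a_0}\;\hat v+o_P(1), \tag{12}$$

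and (9) concludes the proof. □

**Proof of (2).** Here $a_0^3=\pi^2/6$. Since $\int_0^\infty y\rho'(y)\,dy=-\pi^2/3$,

$$\partial_vM_N(a^*,0)=\frac{\beta R}3\int_0^1g\,\rho'(a^*Rg)\,dg=-\frac{\beta\pi^2+o(1)}{9a_0^2R}.$$

Equation (11) does not use $N\lambda\to0$, and it gives $Rv^*\to4\beta a_0^2$. Thus $\sqrt{s/a_0}\,v^*\to4\pi\beta\sqrt{c/6}$. In particular $\sqrt s\,\hat v=O_P(1)$, so (12) still holds. Apply (9). □

**Proof of Theorem 3.** Take $R=N$. Order the Poisson points so that the $g_j$ are arrival times of rate $|\mu|$. The $z_j$ are then i.i.d. with law $\mu/|\mu|$, independent of the $g_j$. By (A2), almost surely any $d-1$ of the $z_j$ are linearly independent. The $z_j$ are also dense in the support of $\mu$. By (A2) and compactness of the sphere, there are almost surely $j_0<\infty$ and $c_1>0$ such that

$$\min_{j\le j_0}v\cdot z_j\le-c_1|v|\qquad\text{for all }v\in u^\perp. \tag{13}$$

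*Part (i).* We have $N\hat L_N^\lambda(J\xi)=\sum_kf_k(\xi)+N^3\lambda a^2+N\lambda|v|^2$. Fix finitely many points $\xi_b\in\{a>0\}$ and real numbers $t_b$. Lemma 3, applied to $F_N=\exp(\mathrm i\sum_bt_bf(\xi_b))-1$, gives

$$(1+\mathbb EF_N)^N\to\exp\int\Big(e^{\mathrm i\sum_bt_b\rho(\xi_b\cdot w)}-1\Big)\nu(dw).$$

The right side is the joint characteristic function of the Poisson sums. So the criterion converges to $\mathcal M_\kappa$ in finite-dimensional law on $\{a>0\}$.

The limit has finite expectation at each point of this set. By convexity it is almost surely finite on the whole set. It is strictly convex, since the $(g_j,z_j)$ span $\mathbb R^d$. Its defining formula is lower semicontinuous on $\{a\ge0\}$. It is infinite at $a=0$, because infinitely many $z_j$ lie in a bounded set. Its sublevel sets are bounded, by the penalty and (13). Hence it has a unique minimizer, and $a_\kappa>0$.

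Lemma 4 gives $J^{-1}\hat\theta_N\xrightarrow d(a_\kappa,v_\kappa)$, which implies (i).

*Part (ii): the limit problem.* Each set $\{g\le L(1+|z|)\}$ has finite $\nu$-measure. So $\Gamma$ is locally a minimum of finitely many affine functions. By (13) it attains its maximum $\gamma$, and $\gamma\ge g_1>0$.

At a maximizer $h_0$, zero lies in the convex hull of the active $z_j$. By Carathéodory's theorem, $\sum_{j\in\mathcal J}\alpha_jz_j=0$ for an affinely independent active family, with positive weights $\alpha_j$ summing to one. This family has at least $d$ members, so it spans $u^\perp$. Any other maximizer $h$ satisfies $(h-h_0)\cdot z_j\ge0$ for $j\in\mathcal J$. The weighted sum of these terms is zero, so they all vanish and $h=h_0$.

Also $\gamma=\sum_{j\in\mathcal J}\alpha_jg_j$. Given the $z_j$, there are countably many such combinations, and each has a continuous law. So $\gamma$ has no atoms.

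*The sample margin.* Let $\Gamma_N(h)=\min_D(Nu+h)\cdot D$, where $D$ now ranges over the whole sample. Fix finitely many $h_b$ and $y_b$. Let $F_N$ be the indicator that a trajectory has a contrast with $(Nu+h_b)\cdot D\le y_b$ for some $b$. Then $F_N\le\mathbf 1\{NG\le CK\}$, and Lemma 3 gives

$$\mathbb P(\Gamma_N(h_b)>y_b\ \text{for all }b)=(1-\mathbb EF_N)^N\to\exp\big(-\nu\{(g,z):g+h_b\cdot z\le y_b\text{ for some }b\}\big).$$

Thus $\Gamma_N\to\Gamma$ in finite-dimensional law. Apply Lemma 4 to $-\Gamma_N$. With probability tending to one, $\Gamma_N$ has a maximizer $h_N$ with value $\gamma_N>0$, and $(h_N,\gamma_N)\xrightarrow d(h_0,\gamma)$.

*Comparison with the estimator.* Put $y_D=(Nu+h_N)\cdot D/\gamma_N\ge1$. On the event $\{|h_N|\le L,\gamma_N\le L\}$,

$$e^{-y_D}\le\min(1,e^{K-NG/L})\le e^{1-NG/(LK)},$$

where $G$ and $K$ belong to the trajectory containing $D$. By (7) and tightness, $\sum_De^{-y_D}=O_P(1)$.

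Evaluate the criterion at $\theta'=(2\Lambda/\gamma_N)(Nu+h_N)$. For $\Lambda\geq1$, Lemma 1 gives

$$\sum_kl_k(\theta')\le n\sum_De^{-\Lambda y_D}\le ne^{1-\Lambda}\sum_De^{-y_D}=O_P(e^{-\Lambda}).$$

Since $N\lambda=e^{-\Lambda}/N^2$ and $\Lambda\to\infty$, optimality of $\hat\theta_N$ yields

$$\sum_kl_k(\hat\theta_N)+e^{-\Lambda}\frac{|\hat\theta_N|^2}{N^2}\le e^{-\Lambda}\Big(\frac{2\Lambda}{\gamma_N}\Big)^2(1+o_P(1)). \tag{14}$$

Let $\hat\gamma=\min_D\hat\theta_N\cdot D$. By Lemma 1 and (14), $\rho(\hat\gamma)=O_P(\Lambda^2e^{-\Lambda})$, so $\hat\gamma\ge2\Lambda(1-o_P(1))$. Since $u\cdot\hat\theta_N>0$, we may write $\hat\theta_N=b(Nu+\hat h)$ with $b>0$ and $\hat h\in u^\perp$. Using (14) again,

$$2\Lambda(1-o_P(1))\le\hat\gamma=b\,\Gamma_N(\hat h)\le b\gamma_N\le\gamma_N|\hat\theta_N|/N\le2\Lambda(1+o_P(1)). \tag{15}$$

Hence $\Gamma_N(\hat h)=\gamma_N-o_P(1)$ and $|\hat\theta_N|/(N\Lambda)=2/\gamma_N+o_P(1)$. Lemma 4 gives $(\hat h,\gamma_N)\xrightarrow d(h_0,\gamma)$. Finally, $N(\hat u-u)=\hat h+o_P(1)$. □

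**Proof of Theorem 1(ii).** Pass to a subsequence along which $N^3\lambda\to\kappa<\infty$. By Theorem 3, a deterministic multiple of $u\cdot\hat\theta_N$ converges to a positive variable, namely $a_\kappa$ if $\kappa>0$ and $2/\gamma$ if $\kappa=0$.

This variable is not constant. For $2/\gamma$, this follows from the absence of atoms. For $a_\kappa$, fix $a>0$. For large $L$,

$$\mathbb E[\mathcal M_\kappa(a,0)\mid g_1>L]=|\mu|\rho_1(aL)/a+\kappa a^2<2\kappa a^2.$$

Since $\kappa a_\kappa^2\le\mathcal M_\kappa(a,0)$, we get $\mathbb P(a_\kappa<\sqrt2a)>0$ for every $a>0$.

Suppose that $B_N(\hat\theta_N-b_N)\xrightarrow d\mathcal N(0,I_d)$. Projecting on the unit vectors proportional to $B_N^{-\top}u$ gives

$$u\cdot(\hat\theta_N-b_N)/|B_N^{-\top}u|\xrightarrow d\mathcal N(0,1).$$

By the convergence of types theorem, two nondegenerate limits of affine normalizations of one real sequence are affine images of each other. A positive variable would then be a nondegenerate Gaussian, which is impossible. □

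**Proof of Theorem 4.** Suppose first that $N^3\lambda\to\infty$. The episodes share $\xi^*$, and (10) gives

$$W=s\,(\hat\xi_2-\hat\xi_1)^\top(2V_0+o_P(1))^{-1}(\hat\xi_2-\hat\xi_1).$$

By (9) and independence, $W\xrightarrow d\chi^2_d$.

Now let $N^3\lambda\to0$. In one episode, let $\bar r$ be the sum of the residuals $r_i$ at $\hat\theta_N$, over all items, steps and trajectories. By (14) the total loss tends to zero. So, with probability tending to one, every residual is at most $1/2$, and then $r_i\le2q_i$.

At each step $\sum_i\varsigma_ir_i=0$, so in the gradient formula (4) we may center the features at their $q$-weighted mean. The Cauchy–Schwarz inequality then gives

$$(x\cdot\nabla l_k)^2\le2\bar r\;x^\top\nabla^2l_k\,x.$$

Thus $\hat\Sigma\preceq2\bar r\hat H$. Since $\hat H\succeq2\lambda I_d$, we obtain $\hat V\preceq2\bar r\hat H^{-1}\preceq(\bar r/\lambda)I_d$.

Take the inner product of (5) with $\hat\theta_N$ and use $\sum_D\omega_D=\bar r/2$. This gives $2N\lambda|\hat\theta_N|^2\ge\hat\gamma\bar r/2$. By (15),

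$$\|\hat V\|/N\le4|\hat\theta_N|^2/\hat\gamma=O_P(N^2\Lambda).$$

On the other hand, $(|\hat\theta_2|-|\hat\theta_1|)/(N\Lambda)$ converges to the difference of two independent copies of $2/\gamma$. This difference is almost surely nonzero, because $\gamma$ has no atoms. Hence $W^{-1}=O_P(1/\Lambda)$, and $W\xrightarrow p\infty$. □

**Proof of Theorem 5.** With $R=\lambda^{-1/3}$, we have $\eta_N^{-2}=NR$. Consider one episode, and put $\Omega_e=(8\log2-4)(a_{0,e}Q_e)^{-1}$, extended by zero along the limiting weight vector. Theorem 2 gives

$$(\hat u_e-u_e)/\eta_N\xrightarrow d\mathcal N(0,\Omega_e).$$

Moreover $R|\hat P_eu_e|\le R|\hat u_e-u_e|=O_P(s^{-1/2})$, so $\hat P_eJ_e=P_e+o_P(1)$. By (10),

$$\eta_N^{-2}\hat C_e=\Omega_e+a_{0,e}^{-1}u_eu_e^\top+o_P(1).$$

The right side has a positive definite limit.

In case (i), the two weight vectors have a common limit $u$, and $h\in u^\perp$ because both have unit length. So $(\hat u_2-\hat u_1)/\eta_N\xrightarrow d\mathcal N(h,\Omega)$, supported on $u^\perp$. The limit of $\eta_N^{-2}(\hat C_1+\hat C_2)$ is block diagonal, with block $\Omega$ on $u^\perp$. This proves (i).

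In case (ii), $W^\circ\ge c|\hat u_2-\hat u_1|^2/\eta_N^2$ with probability tending to one. Also $|\hat u_2-\hat u_1|\ge|u_2-u_1|-O_P(\eta_N)$. So $W^\circ\xrightarrow p\infty$.

For (iii), use the same first episode under both hypotheses. Couple the $N$ trajectories of the second episode independently by Lemma 5. The two data sets then coincide with probability at least $(1-C|u_2-u_1|)_+^N$. On that event, any test errs under one of the two hypotheses. □
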